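# Removable and Irremovable Constraints in Piecewise Smooth Separable Geometric Programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** Peterson showed that every geometric programming family with explicit constraints is equivalent to one without them. We show that this equivalence cannot be made to preserve complete separability if the cone is to be polyhedral and the one-variable terms closed, convex and piecewise $C^\infty$. The example has a quadratic objective and the single constraint $e^a\le b$. No such unconstrained family reproduces its infimum function on any open set where the constraint is active. With terms that are only piecewise $C^r$, the number of terms must tend to infinity with $r$. Admitting posynomial, power and semidefinite constraints does not help, provided the new problems are convex and have optimal solutions and Lagrange multipliers. In contrast, the constraints of posynomial programs (in logarithmic form), convex quadratic programs and $l_p$ programs (away from zero arguments) can be removed near every regular solution. The obstruction comes from Fermat's little theorem.

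## 1. Introduction

Duffin, Peterson and Zener [4] developed geometric programming for posynomials, and Peterson and Ecker [14] carried it over to quadratic and $l_p$ programs. The method puts the linear structure of a problem into a cone, so that the remaining functions are as separable as possible. The most favorable outcome is a sum of one-variable functions, minimized over a polyhedral cone with no explicit constraints. In the convex case this is the setting of Rockafellar's monotropic programming [16].

Peterson [13] gave a symmetric duality theory with explicit constraints, and proved that the constrained formulation is equivalent to the unconstrained one. His construction moves each constraint into the domain of the objective, which destroys complete separability. This paper asks whether some other construction could preserve it. We allow any number of new variables and arbitrary piecewise smooth terms. We ask only that the infimum functions agree on a small open set, on which they are analytic with positive definite Hessian.

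In this sense the constraints
$$a^2\le b,\qquad a^{\pi}\le b,\qquad \log(1+e^a)\le b,\qquad a\log a+(1-a)\log(1-a)\le b$$
can be removed, while
$$e^a\le b,\qquad -\log a\le b,\qquad a\log a\le b,\qquad \log\Gamma(a)\le b$$
cannot. If $\psi(a)\le b$ can be removed, then the derivative $\psi^{(p)}$ must vanish under certain reductions modulo the prime $p$. For $\psi=\log(1+e^a)$ this derivative reduces to $z-z^p$, where $z=\psi'$, and Fermat's theorem makes it vanish. For $\psi=e^a$ it is a unit.

The earlier obstructions known to us do not reach these examples. Saunderson's lower bounds [17] rest on facial structure, and they treat epigraphs of one-variable functions as permitted building blocks. The method of Hilbert and Ostrowski [12] finds functions that are not superpositions of simpler ones, whereas our main example is built from the exponential, which is itself a permitted term. Chandrasekaran and Shah [2] attribute part of the expressive power of conic geometric programs to the constraint $e^a\le b$ and, dually, to relative entropy as opposed to normalized entropy. Corollary 5A1 proves a strong form of that distinction. Finally, Chua and Curtin [3] synthesized every continuous piecewise-linear reciprocal multiport from two-terminal resistors and transformers. Theorem 5A can be read as the failure of the smooth analogue.

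Several ideas are borrowed. The use of $p$-th derivatives modulo $p$ comes from the theory of $p$-curvature [10]. Lemma 4a is a variant of standard structure theorems in differential algebra [8, 11]. The symbols of section 3 are modelled on the algebraic description of differential forms modulo exact forms [9] and on Cathelineau's entropy relations [1]. A link between entropy and arithmetic modulo $p$ was found by Kontsevich (see [5]). Everything needed from these subjects is proved below.

## 2. Separable Families and Classical Functions

Problem $A(u,\mu)$ of [13] is to minimize
$$g_0(x^0+u^0)+\sum_{j\in J}g_j^+(x^j+u^j,\kappa_j)$$
subject to $x\in X$ and $g_i(x^i+u^i)+\mu_i\le0$ for $i\in I$. Here $X$ is a cone, and $g_j^+(c,\kappa)=\kappa g_j(c/\kappa)$ for $\kappa>0$. The infimum is denoted by $\varphi(u,\mu)$.

Throughout, *smooth* means $C^\infty$. A one-variable function is *piecewise smooth* if its domain is the union of a countable set and an open set on which it is smooth. *Piecewise $C^r$* is defined likewise. The unconstrained completely separable families consist of the following problems.

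**PROBLEM $S(v)$.** *Given one-variable terms $\gamma_1,\dots,\gamma_m$ and a polyhedral cone $X\subseteq\mathbb R^m$, calculate*
$$\Phi(v)=\inf_{x\in X}\sum_{k=1}^m\gamma_k(x_k+v_k).$$

Such a family *realizes* a function $f$ on an open set $U$ if $f=\Phi\circ\ell$ on $U$ for some affine map $\ell$.

To test a single constraint, let $\psi$ be analytic with $\psi''>0$ on an open interval $T$.

**PROBLEM $P_\psi(u)$.** *For $u\in\mathbb R^2$, calculate*
$$f_\psi(u)=\inf\{\tfrac12|u-(a,b)|^2 : a\in T,\ \psi(a)-b\le0\}.$$

These problems belong to a family $A$ with one constraint, $J$ empty, $X=\{(-x,x)\}$, and completely separable $g_0$ and $g_1$.

For $a\in T$ and $\lambda>0$, the feasible point nearest to
$$u=(a+\lambda\psi'(a),\ \psi(a)-\lambda)\tag{2.1}$$
is $(a,\psi(a))$, so that
$$\nabla f_\psi(u)=(\lambda\psi'(a),\,-\lambda).\tag{2.2}$$
The Jacobians of (2.1) and (2.2) with respect to $(a,\lambda)$ are $-(1+\psi'^2+\lambda\psi'')$ and $-\lambda\psi''$. Hence the points (2.1) form an open set $\Omega_\psi$ with analytic coordinates $(a,\lambda)$. On this set $f_\psi$ is analytic with positive definite Hessian.

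We call the constraint $\psi(a)\le b$ *removable* if a family $S$ with closed convex piecewise smooth terms realizes $f_\psi$ on some nonempty open subset of $\Omega_\psi$.

The *classical* germs form the smallest class of real analytic germs, in any number of variables, that contains the polynomials and is closed under the following operations.

- (C1) Composition.
- (C2) Solving $G(x,y)=0$ for a scalar $y$, where $\partial G/\partial y\ne0$.
- (C3) The Legendre transformation, where the Hessian is nonsingular.
- (C4) Passing in either direction between $g(x)$ and $G(w)=\exp g(\log w_1,\dots,\log w_N)$.

A function is classical if all its germs are. Operation (C4) is the usual change of variables of geometric programming. It produces every real power $w^c$ from $cx$, and it produces $\log\sum c_ke^{x_k}$ from $\sum c_kw_k$. Then (C3) gives the entropy of a probability vector. If $g$ is classical, so is $\kappa g(x/\kappa)$. Thus the normalized entropies $\sum y_k\log(y_k/\sum y_l)$ of dual posynomial programs are classical.

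A function on an open set is *admissible* if it has the form
$$L=\sum_k\gamma_k\circ\ell_k+c,$$
where the sum is finite, the $\gamma_k$ are smooth one-variable functions, the $\ell_k$ are affine, and $c$ is classical. No convexity is required.

A *piece* is a relatively open subset of an affine subspace. A function is *piecewise admissible* if its domain is a countable union of pieces, on each of which it is admissible in affine coordinates. *Piecewise classical* is defined likewise.

## 3. Symbols and the Chain Rule

Let $\mathcal O$ be the algebra of smooth germs at a base point of $\mathbb R^n$, with coordinates $u_1,\dots,u_n$. Write $\bar x$ for $x$ minus its value at the base point. A smooth one-variable germ $\sigma$ is *small* if $\sigma(0)=\sigma'(0)=0$.

A space $W$ of germs vanishing at the base point is *self-contained* if it is spanned by $\bar u_1,\dots,\bar u_n$ and finitely many germs $\sigma(w)$, with $\sigma$ small and $w\in W$. Let $\mathcal K$ consist of those $x$ for which $\bar x$ lies in a self-contained space. We use $\mathcal O$ in section 5 and $\mathcal K$ in section 6.

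**Lemma 3a.** *The set $\mathcal K$ is an algebra, closed under differentiation and under composition with smooth one-variable functions. The class $\mathcal K$ is preserved by substitution, and by solving systems $G(u,z)=0$ with $\partial G/\partial z$ nonsingular. Consequently, every admissible germ belongs to $\mathcal K$.*

*Proof.* A sum of self-contained spaces is self-contained, so $\mathcal K$ is a vector space. For smooth $\theta$ we have $\theta(x)=c_0+c_1\bar x+\sigma(\bar x)$ with $\sigma$ small, and $\sigma(\bar x)$ may be adjoined to $W$. This gives squares, products, and reciprocals of units.

Write a basis $w$ of $W$ in terms of the spanning germs and differentiate. This gives $\partial_iw=c+M\,\partial_iw$, where $c$ is constant and the entries of $M$ lie in $\mathcal K$ and vanish at the base point. Cramer's rule shows that the components of $\partial_iw$ lie in $\mathcal K$.

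For a substitution, take a self-contained space for the inner germs and add the pullback of one for the outer germ. The sum is self-contained.

For a system, substitute $z=z(u)$ into a self-contained space containing the components of $G$. The resulting space $W$ is spanned by the components of $\bar u$ and $\bar z$ and by germs $\sigma(w)$ with $w\in W$. Let $G_u$ and $G_z$ be the Jacobians at the base point. The equations $G=0$ express $G_u\bar u+G_z\bar z$ as a combination of the germs $\sigma(w)$. Hence $\bar z$ can be dropped from the spanning set. q.e.d.

Let $\mathcal A$ be $\mathcal O$ or $\mathcal K$. Define $Q(\mathcal A)$ as the quotient of $\mathcal A\otimes_{\mathbb R}\mathcal A$ by the span of all tensors $\theta(x)\otimes x$, with $x\in\mathcal A$ and $\theta$ a smooth one-variable germ. The class of $s\otimes x$ is the *symbol* $\{s,x\}$. It behaves like the form $s\,dx$, except that the chain rule is not automatic.

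**Lemma 3b.** *If $g$ is classical and $s,x_1,\dots,x_N\in\mathcal A$, then, whenever $g(x)$ is defined,*
$$\{s,g(x)\}=\sum_l\{s\,\partial_lg(x),\,x_l\}.\tag{3.1}$$

*Proof.* We have $\{1,x\}=\{x,x\}=\{x^2,x\}=0$. Polarizing the last two identities shows that the symbol is antisymmetric and that
$$\{s,xy\}=\{sy,x\}+\{sx,y\}.\tag{3.2}$$
This proves (3.1) for polynomials.

The rule clearly survives (C1). For (C2), apply it to $G$ with $s/G_y$ in place of $s$. For (C3), write $h(y)=\langle x,y\rangle-g(x)$, where $y=\nabla g(x)$ and $x=\nabla h(y)$. Then (3.1) for $g$ and (3.2) give $\{s,h(y)\}=\sum\{sx_l,y_l\}$.

For (C4), put $B(s,x)=\{se^{-x},e^x\}$. This is linear in $s$, and additive in $x$ by (3.2). Moreover $B(\theta(x),x)=0$ for every $\theta$. In particular $B(x,x)=0$, so $B$ is antisymmetric and hence bilinear. It therefore induces a linear map $\Lambda$ of $Q(\mathcal A)$ with
$$\Lambda\{s,x\}=\{se^{-x},e^x\}.$$

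To see that $\Lambda$ is injective, put $B'(s,w)=\{sw,\log w\}$ for positive $w$. If $s$ is also positive, then $\{sw,\log(sw)\}=0$ gives $B'(s,w)=-\{sw,\log s\}$, which is linear in $w$. Since positive germs span $\mathcal A$, the map $B'$ extends uniquely to a bilinear map. We have $B'(s,1)=0$, so for a large constant $C$,
$$B'(\theta(x),x)=\{\theta(x)(x+C),\ \log(x+C)\}=0.$$
Thus $B'$ induces a linear map of $Q(\mathcal A)$, and this map is a left inverse of $\Lambda$.

Now put $w_l=e^{x_l}$, so that $\partial_lG=G\,\partial_lg/w_l$. Then $\Lambda$ carries the two sides of (3.1) for $(g,s,x)$ to the two sides of (3.1) for $(G,s/G,w)$. So the rule holds for $g$ exactly when it holds for $G$. q.e.d.

**Lemma 3c.** *If $L$ is admissible and $\zeta_1,\dots,\zeta_N\in\mathcal A$, then $\sum_l\{\partial_lL(\zeta),\zeta_l\}=0$ whenever $L(\zeta)$ is defined.*

*Proof.* A term $\gamma\circ\ell$ contributes $\{\gamma'(\ell(\zeta)),\ell(\zeta)\}=0$. By Lemma 3b, the classical part contributes $\{1,c(\zeta)\}=0$. q.e.d.

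## 4. Reduction Modulo Primes

Let $F$ be a field of characteristic zero with commuting derivations $\partial_1,\partial_2$. Let $\mathbb F_p$ be the field with $p$ elements. Ring homomorphisms preserve $1$; they are not required to respect the derivations.

**Lemma 4a.** *Let $R$ be the ring generated by $r_1,\dots,r_q\in F$ and all their derivatives. For infinitely many primes $p$ there is a ring homomorphism $\chi_p:R\to\mathbb F_p$.*

*If $\partial_2r_1=0$ and the elements $\partial_1^jr_1$, $j\ge0$, are algebraically independent over $\mathbb Q$, we can also arrange that $\chi_p(\partial_1^pr_1)=1$.*

*Proof.* Order the indices $(k,\alpha)$ of the derivatives $\partial^\alpha r_k$ lexicographically by $(k,|\alpha|,\alpha_1)$. This is a well-ordering compatible with differentiation. Call a derivative *principal* if it is algebraic over the field generated by the earlier ones, and *free* otherwise. The free derivatives are algebraically independent, and all derivatives are algebraic over the field they generate.

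A principal derivative $\partial^\alpha r_k$ satisfies an integer polynomial relation with earlier ones, whose partial derivative $D$ with respect to $\partial^\alpha r_k$ is nonzero in $F$. Apply $\partial^\beta$ to this relation, with $\beta\neq0$. The result expresses $D\,\partial^{\alpha+\beta}r_k$ as an integer polynomial in derivatives earlier than $(k,\alpha+\beta)$.

By Dickson's lemma, for each $k$ there are only finitely many componentwise minimal $\alpha$ with $\partial^\alpha r_k$ principal. Let $E$ be the finite set consisting of these derivatives and the corresponding elements $1/D$. By induction along the ordering, $R$ lies in the ring $R'$ generated by $E$ and the free derivatives.

Choose finitely many free derivatives over which $E$ is algebraic, and let $R_0$ be the ring generated by them and $E$. Then $R'$ is a polynomial ring over $R_0$ in the remaining free derivatives.

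By the Nullstellensatz, $R_0\otimes\mathbb Q$ maps onto a number field. Hence $R_0$ maps into $\mathbb Z[\vartheta,1/d]$ for some algebraic integer $\vartheta$ and positive integer $d$. Like every nonconstant integer polynomial, the minimal polynomial of $\vartheta$ has a root modulo infinitely many primes. Each such prime not dividing $d$ gives a homomorphism $R_0\to\mathbb F_p$. Extend it by sending the remaining free derivatives to $1$.

Under the additional hypothesis, $\partial_1^pr_1$ is one of these remaining derivatives for all large $p$. q.e.d.

For a prime $p$ define
$$\Theta_p(s,x)=\partial_1^ps\,\partial_2x+\partial_1s\,\partial_2^px-\partial_2^ps\,\partial_1x-\partial_2s\,\partial_1^px.$$
This form is alternating and bilinear over the constants. Call a pair $(s,x)$ *dependent* if $\partial_1s\,\partial_2x=\partial_2s\,\partial_1x$.

**Lemma 4b.** *Let $(s,x)$ be dependent. Let $R\subseteq F$ be a subring, closed under the derivations, that contains $s$, $x$ and the reciprocal of each nonzero $\partial_ix$. Then $\chi(\Theta_p(s,x))=0$ for every ring homomorphism $\chi:R\to\mathbb F_p$.*

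*Proof.* If $\partial_1x=\partial_2x=0$, then $\Theta_p(s,x)=0$. Otherwise there are elements $s_0=s,s_1,s_2,\dots$ of $R$ with
$$\partial_is_j=s_{j+1}\partial_ix\qquad(i=1,2).$$
Indeed, dependence of $(s_j,x)$ defines $s_{j+1}$, and cross-differentiation shows that $(s_{j+1},x)$ is again dependent.

By Faà di Bruno's formula,
$$\partial_i^ps=\sum_\pi s_{|\pi|}\prod_{b\in\pi}\partial_i^{|b|}x,$$
where $\pi$ runs over the partitions of $\{1,\dots,p\}$. The cyclic group of order $p$ permutes these partitions without changing their terms. It fixes only the partition with one block and the partition into singletons. Therefore
$$\partial_i^ps\equiv s_1\,\partial_i^px+s_p\,(\partial_ix)^p\pmod{pR}.\tag{4.1}$$
On substitution into $\Theta_p$ the terms containing $s_1$ cancel, leaving
$$\Theta_p(s,x)\equiv s_p\,[(\partial_1x)^p\,\partial_2x-\partial_1x\,(\partial_2x)^p]\pmod{pR}.$$
The image of the bracket in $\mathbb F_p$ is zero by Fermat's little theorem. q.e.d.

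## 5. Irremovable Constraints

A proposed reformulation may be degenerate, so its solutions need not depend smoothly on $u$. The following lemma supplies a substitute. *Null* means of Lebesgue measure zero in $\mathbb R^2$.

**Lemma 5a.** *Let $G_1,\dots,G_t$ be smooth on an open subset of $\mathbb R^2\times\mathbb R^N$. Suppose that the projection to $\mathbb R^2$ of their common zero set $Z$ is not null. Then there is a smooth germ $z(u)$ at some point $u_0$ such that every $G_l(u,z(u))$ has zero Taylor series at $u_0$.*

*Given $N$ and $q\ge1$, there is also an $r$ such that, if the $G_l$ are only $C^r$, some $C^q$ germ $z(u)$ makes the Taylor polynomials of degree $q$ vanish.*

*Proof.* Choose a smooth submanifold $V$ of least dimension such that the projection of $Z\cap V$ is not null. We may assume that $V$ has a single chart.

If $G_l|_V$ has a nonzero Taylor series at a point of $Z\cap V$, that point lies on one of the countably many hypersurfaces
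$$\{\partial^\alpha G_l=0,\ d\,\partial^\alpha G_l\ne0\}$$
of $V$. By minimality, such points project to a null set. By Sard's theorem, so do the critical points of the projection $V\to\mathbb R^2$. Take a remaining point of $Z\cap V$ and a local section of the projection through it.

For the second assertion, minimize $d$ over submanifolds of dimension $d$ and class $C^{r_d}$, where $r_d=N+2+(d+1)q$, and put $r=r_{N+2}$. Only hypersurfaces with $|\alpha|<q$ are needed, and they are of class $C^{r_{d-1}}$. The class $C^{r_d}$ suffices for Sard's theorem. q.e.d.

Call $\psi$ *elementary* if it ends a finite chain $w_0=a,w_1,\dots,w_t=\psi$ of analytic functions on $T$, each obtained by one of the steps below. Along the chain we calculate meromorphic functions $\delta w_j$, starting from $\delta a=0$.

- If $w_j$ is a real constant, then $\delta w_j=0$.
- If $P(w_0,\dots,w_j)=0$ for an integer polynomial $P$ with $\partial_jP(w)\not\equiv0$, then $\delta w_j$ is determined by $\sum_i\partial_iP(w)\,\delta w_i=0$.
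- If $w_j=e^{w_i}$ with $i<j$, then $\delta w_j=w_j(\delta w_i+w_i')$.
- If $w_j=\log w_i$ with $i<j$, then $\delta w_j=(\delta w_i-w_i')/w_i$.

For example,
$$\delta e^a=e^a,\qquad\delta(-\log a)=1/a,\qquad\delta(a\log a)=-1,$$
whereas $\delta a^c=0$ and $\delta\log(1+e^a)=0$.

Call $\psi$ *obstructed* if it is elementary with $\delta\psi\not\equiv0$ for some chain, or if it satisfies no algebraic differential equation. By Hölder's theorem [7], $\Gamma$ satisfies no such equation, and hence neither does $\log\Gamma$.

**Theorem 5A.** *Let $f$ be $f_\psi$ on $\Omega_\psi$, with $\psi$ obstructed, or the relative entropy $\lambda\log(\lambda/a)$ on the positive quadrant. Let $L$ be admissible on an open subset of $\mathbb R^2\times\mathbb R^N$. Then the points $u$ for which some $z$ satisfies*
$$\nabla_zL(u,z)=0,\qquad\nabla_uL(u,z)=\nabla f(u)\tag{5.1}$$
*form a null set.*

*Proof.* Suppose not. Lemma 5a gives a smooth germ $\zeta=(u,z(u))$ along which (5.1) holds to infinite order at the base point. By Lemma 3c there are finitely many germs $x_k$ and $s_k=\theta_k(x_k)$ with
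$$\sum_l\partial_lL(\zeta)\otimes\zeta_l=\sum_ks_k\otimes x_k\quad\text{in }\mathcal O\otimes\mathcal O.$$

Pass to Taylor series in the coordinates $(a,\lambda)$. Let $F$ be the fraction field of the formal power series ring, with $\partial_1=\partial/\partial a$ and $\partial_2=\partial/\partial\lambda$. The pairs $(s_k,x_k)$ are dependent, and (5.1) holds exactly in $F$. So for every prime $p$,
$$\sum_k\Theta_p(s_k,x_k)=\sum_{i=1}^2\Theta_p(\partial f/\partial u_i,\,u_i).$$

For $f_\psi$, equations (2.1) and (2.2) and alternation reduce the right side to
$$\Theta_p(\lambda\psi',a)+\Theta_p(\psi,\lambda).$$
The relative entropy is $\lambda\log\lambda+\lambda\psi(a)$ with $\psi=-\log a$ and $u=(a,\lambda)$. It gives the same expression, because $\Theta_p$ vanishes on two functions of $\lambda$ alone. The first term of this expression is $0$ and the second is $\psi^{(p)}$. Thus
$$\psi^{(p)}=\sum_k\Theta_p(s_k,x_k)\qquad\text{for every prime }p.\tag{5.2}$$

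Apply Lemma 4a to a finite list that starts with $\psi$ and includes the $s_k$, the $x_k$, and the reciprocals of the nonzero $\partial_ix_k$. By Lemma 4b and (5.2), all the resulting homomorphisms satisfy
$$\chi_p(\psi^{(p)})=0.\tag{5.3}$$
If $\psi$ satisfies no algebraic differential equation, this contradicts the second assertion of Lemma 4a.

In the elementary case, also put on the list all $w_j$ and $\delta w_j$. Add the reciprocals of $\delta\psi$, of the functions $\partial_jP(w)$, and of the arguments of the logarithms. We claim that
$$\chi_p(\partial_1^pw_j)=\chi_p(\delta w_j)\qquad\text{for all }j.$$
This is clear for $a$ and for constants. It passes through algebraic steps because $\partial_1^p$ is a derivation modulo $p$. For the other two steps, (4.1) gives
$$\partial_1^pe^{w}\equiv e^{w}\,(\partial_1^pw+(w')^p)\pmod{pR},$$
and $\chi_p((w')^p)=\chi_p(w')$. Taking $w=w_i$ handles an exponential step, and taking $w=\log w_i$ handles a logarithmic step.

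Hence $\chi_p(\psi^{(p)})=\chi_p(\delta\psi)$. This is nonzero because $\delta\psi$ is a unit of $R$, contrary to (5.3). q.e.d.

To apply the theorem, consider any family of the form
$$\underset{z}{\text{minimize}}\ \ G(u,z)\quad\text{subject to}\quad(u,z)\in\Pi,\quad c_l(u,z)\le0,\quad H(u,z)\succeq0.\tag{5.4}$$
Here $\Pi$ is a polyhedron, $G$ is piecewise admissible, the finitely many $c_l$ are piecewise classical, and $H$ is an affine symmetric matrix function. Let $C$ be the intersection of $\Pi$ with the domains of $G$ and the $c_l$.

*Lagrange multipliers* at $u$ are numbers $\nu_l\ge0$ and a matrix $Y\succeq0$ such that the infimum of
$$G+\sum\nu_lc_l-\operatorname{tr}YH$$
over $\{z:(u,z)\in C\}$ equals the problem infimum.

**Corollary 5A1.** *Let $f$ be as in Theorem 5A, and let $U$ be a nonempty open subset of its domain. Then $f$ is not the infimum function of (5.4) on $U$ in either of these cases:*

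*(i) the constraints on $c_l$ and $H$ are absent, and the infimum is attained for each $u\in U$;*

*(ii) $G$ and the $c_l$ are convex, and each $u\in U$ has an optimal solution and Lagrange multipliers.*

*Proof.* Suppose otherwise, and choose an optimal solution for each $u$. The set $C$ is a countable union of pieces on which $G$ is admissible and all the $c_l$ are classical. Hence one piece and one set of active indices $l$ occur for a set of $u$ that is not null. The affine hull of that piece projects onto $\mathbb R^2$, so it has affine coordinates $(u,z')$.

In case (i), each chosen solution in the piece is a local minimizer of $G-f$ there. So (5.1) holds with $L=G$, contrary to Theorem 5A.

In case (ii), fix such a $u$, its solution $z$, and its multipliers. With these multipliers held fixed, the infimum of the Lagrangian is a convex function of the parameter. It is at most $f$ near $u$ and equals $f$ at $u$. It therefore has a subgradient at $u$, which must be $\nabla f(u)$. It follows that $(u,z)$ minimizes
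$$G+\sum\nu_lc_l-\operatorname{tr}YH-\langle\nabla f(u),\,\cdot\,\rangle$$
over $C$, the last term acting on the parameter.

Write $H(u,z)=BB^{\mathsf T}$ with $B$ square. Complementary slackness gives $YB=0$, and $\nu_l=0$ for inactive $l$. Hence (5.1) holds for the admissible function
$$L=G+\sum_{l\text{ active}}\nu_lc_l-\operatorname{tr}Y(H-BB^{\mathsf T}),$$
whose auxiliary variables are $(z',\nu,Y,B)$. This again contradicts Theorem 5A. q.e.d.

For unconstrained convex families, attainment need not be assumed.

**Corollary 5A2.** *If $\psi$ is obstructed, the constraint $\psi(a)\le b$ is not removable.*

*Proof.* Suppose that $f_\psi$ is realized on $U$. Express the cone condition by additional terms that are indicators of half-lines. Then
$$f_\psi(u)=\inf_z\sum_k\gamma_k(\ell_k(u,z)),$$
with $z$ unrestricted and each $\gamma_k$ closed, convex and piecewise smooth. We give $\gamma_k$ the value $+\infty$ off its domain.

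Suppose that the infimum is not attained at some $u\in U$. A closed proper convex function attains its infimum if it is constant along each of its recession directions [15, Theorem 27.1]. So there is a recession direction $d$ along which the sum is not constant.

Let $d_k$ be the rate of change of $\ell_k$ along $d$, and let $e_k$ be the value at $d_k$ of the recession function of $\gamma_k$. Then $\sum e_k\le0$, so each $e_k$ is finite. Since the infimum is finite, $\sum e_k=0$. Put
$$\tilde\gamma_k(t)=\lim_{\tau\to\infty}\,[\gamma_k(t+\tau d_k)-\tau e_k],$$
where the bracket is nonincreasing in $\tau$.

If $d_k=0$, then $\tilde\gamma_k=\gamma_k$. Otherwise $\tilde\gamma_k\le\gamma_k$ and $\tilde\gamma_k(t+\tau d_k)=\tilde\gamma_k(t)+\tau e_k$ for all real $\tau$. So $\tilde\gamma_k$ is affine on $\mathbb R$ or identically $-\infty$, and finiteness of $f_\psi(u)$ excludes the latter.

For every parameter, the new sum is the infimum of the old sum along the ray in direction $d$. The replacement therefore leaves the infimum function unchanged. It reduces the number of terms that are not affine on $\mathbb R$, since otherwise the old sum would be constant along $d$. After finitely many replacements all infima are attained, contrary to Corollary 5A1(i). q.e.d.

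Terms of finite smoothness are subject to a lower bound on their number.

**Corollary 5A3.** *For every $m$ there is an $r$ such that no family $S$ with at most $m$ closed convex piecewise $C^r$ terms realizes $f_{\exp}$ on a nonempty open subset of $\Omega_{\exp}$.*

*Proof.* Suppose that this fails for some $m$. In the proof of Corollary 5A2, the added indicator terms and their replacements vanish on their domains. That proof and the proof of Corollary 5A1(i) therefore give, for every $r$, a sum $L=\sum_{k\le m}\gamma_k\circ\ell_k$ with $C^r$ terms such that (5.1) is solvable on a set that is not null. Since $z$ enters only through $m$ linear forms, we may take $N=m$.

For each $q$, Lemma 5a now gives such an $L$ and a germ $z(u)$ satisfying (5.1) to order $q$. Take the Taylor polynomials of degree $q$, in $(a,\lambda)$, of
$$a,\quad\lambda,\quad\psi=e^a,\quad z,\quad x_k=\ell_k(u,z),\quad s_k=\gamma_k'(x_k).$$
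Fix a nonprincipal ultrafilter on the indices $q$. Pass coefficient by coefficient to the ultrapower $K$ of $\mathbb R$, and do the same with the coefficients of the $\ell_k$.

We obtain formal power series over the field $K$, which has characteristic zero. They satisfy (5.1) exactly, the pairs $(s_k,x_k)$ are dependent, $\partial_2\psi=0$, and $\partial_1\psi=\psi\ne0$. The components of $\nabla L$ are linear combinations of the $s_k$, so bilinearity over $K$ gives (5.2) directly. Lemmas 4a and 4b, with $1/\psi$ on the list, then send the unit $\psi$ to zero. This is impossible. q.e.d.

## 6. Removable Constraints

We now use the symbols in the opposite direction, to construct separable families.

**Theorem 6A.** *Let $L$ be admissible near $(u_0,z_0)\in\mathbb R^n\times\mathbb R^N$, where $\nabla_zL=0$ and $\nabla^2_{zz}L$ is nonsingular. Let $z(u)$ be the local solution of $\nabla_zL=0$, and put $f(u)=L(u,z(u))$. Suppose that $\nabla^2f$ is positive semidefinite with constant null space near $u_0$.*

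*Then $f$ is realized near $u_0$ by a family $S$ whose cone is a subspace and whose terms are smooth and convex on $\mathbb R$.*

*Proof.* An affine summand of $f$ can be supplied by one term $\gamma(t)=t$ whose coordinate of $x$ is fixed at zero. Up to such a summand, $f$ is constant along the null space. Restricting $u$ to a complement, we may assume that $\nabla^2f(u_0)$ is positive definite.

By Lemma 3a, the components of $z(u)$ and $\nabla f$ lie in $\mathcal K$. Lemma 3c gives $\sum\{\partial_if,u_i\}=0$ in $Q(\mathcal K)$. Write this as an identity of tensors, subtract constants in both factors, and split off the linear part of each one-variable germ. We obtain
$$\tau:=\sum_i\overline{\partial_if}\otimes\bar u_i=\sum_k\sigma_k(w_k)\otimes w_k+\Sigma,\qquad\Sigma=\sum_kc_k\,w_k\otimes w_k.$$
Here the $\sigma_k$ are small and the $w_k$ lie in one self-contained space $W$. Let $W$ be spanned by the $\bar u_i$ and by germs $y_j=\rho_j(v_j)$, with $\rho_j$ small and $v_j\in W$.

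Taking linear parts in both factors sends $\Sigma$ to $\nabla^2f(u_0)$. The kernel of the linear-part map on $W$ is the span of the $y_j$. So $\Sigma$, as a quadratic form on $W^*$, is positive definite on the annihilator of the $y_j$. By compactness of the unit sphere, $\Sigma+C^2\sum y_j\otimes y_j$ is positive definite for large $C$. Hence for small $\varepsilon>0$ there are $t_l\in W$ with
$$\Sigma+C^2\sum y_j\otimes y_j-\varepsilon^2\sum w_k\otimes w_k-\varepsilon^2\sum v_j\otimes v_j=\sum t_l\otimes t_l.$$
Therefore
$$\tau=\sum_k(\varepsilon^2w_k+\sigma_k(w_k))\otimes w_k+\sum_lt_l\otimes t_l+\tfrac12\sum_{j,\pm}(\varepsilon v_j\pm Cy_j)\otimes(\varepsilon v_j\mp Cy_j).$$

Both $\varepsilon v_j+Cy_j$ and $\varepsilon v_j-Cy_j$ are functions of $v_j$ with positive derivative at $0$. So every term has the form $\theta_k(\xi_k)\otimes\xi_k$, with $\xi_k(u_0)=0$, $\theta_k(0)=0$ and $\theta_k'(0)>0$. Choose smooth convex $\gamma_k$ on $\mathbb R$ with $\gamma_k'=\theta_k$ near $0$.

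Let $V$ be the span of the vectors $(u-u_0,\xi(u))$, for $u$ in a small ball about $u_0$. The tensor identity says that, for all $u$ in this ball,
$$\langle\nabla f(u)-\nabla f(u_0),\,v\rangle=\sum_k\gamma_k'(\xi_k(u))\,\eta_k\qquad\text{for all }(v,\eta)\in V.\tag{6.1}$$
Since $V$ projects onto $\mathbb R^n$, it equals $\{(v,Mv+x):v\in\mathbb R^n,\ x\in X\}$ for a matrix $M$ and a subspace $X$.

Taking $v=0$ in (6.1) shows that $\xi(u)$ minimizes $\sum\gamma_k$ on $M(u-u_0)+X$. Taking $(v,\eta)=(e_i,\partial_i\xi(u))$ shows that the minimum value has gradient $\nabla f(u)-\nabla f(u_0)$. It therefore differs from $f$ by an affine function. q.e.d.

Call an optimal solution *regular* if the active constraint gradients are linearly independent, their multipliers are positive, and the second-order sufficient condition holds. The variables here are $\kappa$ and coordinates on the subspace $X$. At a regular solution the Kuhn–Tucker equations have nonsingular Jacobian [6].

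**Corollary 6A1.** *Let $A$ be a closed convex family in which $X$ is a subspace. Suppose that $A(u_0,\mu_0)$ has a regular optimal solution with all $\kappa_j>0$. Suppose that, near the corresponding arguments, $g_0$ is admissible and the $g_i$ and $g_j$ are classical. Then a family $S$ with smooth convex terms realizes, near $(u_0,\mu_0)$:*

*(i) the restriction of $\varphi$ to any affine subspace through $(u_0,\mu_0)$ on which its Hessian is positive definite;*

*(ii) the whole of $\varphi$, if $J$ is empty and the Hessians of $g_0$ and the active $g_i$ have locally constant null spaces.*

*Proof.* Let $L$ be the objective plus $\sum\lambda_i(g_i+\mu_i)$, summed over the active constraints. It is admissible in all its variables and parameters. By regularity its critical point continues to nearby parameters as a Kuhn–Tucker point. By convexity its critical value is $\varphi$. Thus (i) follows from Theorem 6A.

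For (ii), we show that $\nabla^2\varphi$ has constant null space. Put $\xi=x+u$ and $\lambda_0=1$, and let $k$ run over $0$ and the active indices. The gradient of $\varphi$ consists of the vectors $\lambda_k\nabla g_k(\xi^k)$, the active multipliers, and zeros.

Let a dot denote differentiation along a null vector $(\dot u,\dot\mu)$ of $\nabla^2\varphi$ at some nearby parameter. Differentiating the Kuhn–Tucker equations gives $\langle\nabla g_i,\dot\xi^i\rangle+\dot\mu_i=0$ for active $i$, and then
$$0=\langle(\dot u,\dot\mu),\nabla^2\varphi\,(\dot u,\dot\mu)\rangle=\sum_k\lambda_k\langle\dot\xi^k,\nabla^2g_k\,\dot\xi^k\rangle.$$
Hence each $\dot\xi^k$ lies in the constant null space of $\nabla^2g_k$. Locally, therefore, $\nabla g_k$ is unchanged by translation along $\dot\xi^k$, and the function $\langle\nabla g_k,\dot\xi^k\rangle$ is constant.

It follows that a small translation along $(\dot u,\dot\mu,\dot\xi)$ takes every nearby Kuhn–Tucker point to another one, with the same multipliers and the same $\nabla\varphi$. So $(\dot u,\dot\mu)$ is a null vector at every nearby parameter, and Theorem 6A applies. q.e.d.

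The hypotheses on the functions in (ii) hold for posynomial programs in logarithmic form and for convex quadratically constrained quadratic programs. They also hold for $l_p$ programs, with arbitrary real exponents, wherever no argument of a power vanishes.

For two natural classes of constraints, the positive and negative results meet.

**Corollary 6A2.** *If $\psi$ is classical on a subinterval of $T$, then $\psi(a)\le b$ is removable. If $\psi$ is algebraic over $\mathbb R(a,e^a)$ or over $\mathbb R(a,\log a)$, then $\psi(a)\le b$ is removable if and only if $\psi$ is algebraic over $\mathbb R(a)$.*

*Proof.* For $u\in\Omega_\psi$, the solution of $P_\psi(u)$ is regular and $\nabla^2f_\psi(u)$ is positive definite. So the first assertion follows from Corollary 6A1(i). It covers algebraic $\psi$ by (C2).

Now let $w$ be $e^a$ or $\log a$, and let $P(a,w,\psi)=0$ with $P$ irreducible. Then
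$$\delta\psi=-P_w\,\delta w/P_\psi,\qquad \delta w\not\equiv0.$$
If the constraint is removable, Corollary 5A2 forces $P_w(a,w,\psi)\equiv0$. Since $a$ and $w$ are algebraically independent, $P$ generates the ideal of relations among $a$, $w$ and $\psi$. So $P$ divides $P_w$, which means that $P$ does not involve $w$. q.e.d.

Two limits of these results should be noted. We have not shown that $\delta\psi\equiv0$ suffices for an arbitrary elementary constraint to be removable. Also, the obstruction uses derivatives of high order, so for terms of finite smoothness we claim only Corollary 5A3, which gives no explicit dependence of $r$ on $m$.

## References

1. J.-L. Cathelineau, Sur l'homologie de $SL_2$ à coefficients dans l'action adjointe, *Math. Scand.* 63 (1988).
2. V. Chandrasekaran and P. Shah, Conic geometric programming, arXiv:1310.0899.
3. L. O. Chua and D. J. Curtin, Synthesis of reciprocal piecewise-linear $n$-port resistors, Memorandum UCB/ERL M78/84, Berkeley, 1978.
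4. R. J. Duffin, E. L. Peterson and C. Zener, *Geometric Programming*, Wiley, 1967.
5. P. Elbaz-Vincent and H. Gangl, On poly(ana)logs I, with an appendix by M. Kontsevich, arXiv:math/0008089.
6. A. V. Fiacco and G. P. McCormick, *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*, Wiley, 1968.
7. O. Hölder, Ueber die Eigenschaft der Gammafunction keiner algebraischen Differentialgleichung zu genügen, *Math. Ann.* 28 (1887).
8. V. G. Kac, A differential analog of a theorem of Chevalley, *Internat. Math. Res. Notices* (2001).
9. C. Kassel and J.-L. Loday, Extensions centrales d'algèbres de Lie, *Ann. Inst. Fourier* 32 (1982).
10. N. M. Katz, Nilpotent connections and the monodromy theorem, *Publ. Math. IHÉS* 39 (1970).
11. E. R. Kolchin, *Differential Algebra and Algebraic Groups*, Academic Press, 1973.
12. A. Ostrowski, Über Dirichletsche Reihen und algebraische Differentialgleichungen, *Math. Z.* 8 (1920).
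13. E. L. Peterson, *Generalization and symmetrization of duality in geometric programming*.
14. E. L. Peterson and J. G. Ecker, Geometric programming: duality in quadratic programming and $l_p$-approximation II, *SIAM J. Appl. Math.* 17 (1969).
15. R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.
16. R. T. Rockafellar, *Network Flows and Monotropic Optimization*, Wiley, 1984.
17. J. Saunderson, Limitations on the expressive power of convex cones without long chains of faces, arXiv:1902.06401.
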